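# How a Metropolis walk in a box forgets its starting point: a universal log n / n law and Kingman's coalescent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We run the Metropolis walk in an interval from all starting points at once, with the same random jumps. The jump density is assumed even, bounded, and bounded below near the origin. Each walker equilibrates exponentially fast, but the walkers gather very slowly. We prove that the fraction of the box still occupied after $n$ steps is asymptotic, in probability, to $(2/\kappa)\log n/n$, where $\kappa$ is the acceptance probability at a wall. If no jump exceeds the width of the box, this is $4\log n/n$, whatever the shape of the density. The distances between finitely many walkers with fixed distinct starting points are random powers of $1/n$, whose exponents converge in law to a tree given by Kingman's coalescent. The exponent of the diameter of the whole occupied set also has a universal limit law, with mean $2\pi/\cosh(\pi\sqrt7/2)\simeq0.197$.

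## I. INTRODUCTION

A Markov chain Monte Carlo run is determined by its initial state and a list of random numbers. Convergence is usually discussed after averaging over the list, which leads to a Master equation and its spectrum. A basic continuous example is the Metropolis walk in a box, where a jump is rejected if it leaves the box. Chepelianskii, Majumdar, Schawe and Trizac [1], building on [2], solved this spectral problem for uniform jumps whose range is at least a third of the box width. The walls play a central part in their solution. A walker at a wall is rejected with probability at least $1/2$, so the worst-case error cannot decay faster than $2^{-n}$.

Here we keep the list fixed and vary the initial state. *Once the random numbers are chosen, which positions can the walker still occupy after $n$ steps?* The Master equation does not answer this question. Neither does a contraction argument, because each step is a piecewise translation that does not preserve order.

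Chains sharing their random numbers underlie coupling from the past [3] and damage spreading [4]. Metropolis chains with common jumps have been examined numerically [5] and in high dimension [6]. The synchronization time is known for nearest-neighbour lattice walks between walls, where order is preserved [7]. The closest work concerns random double rotations of the circle. Gorodetski and Kleptsyn [8] gave a criterion for two orbits to spend most of their time close together, based on the trapping mechanism that we also use. Volk [9] showed, in a related model, that the length of the image of the circle tends to zero. We know of no earlier sharp rate for the length of the image, or limit law for its shape, for these maps or for the Metropolis walk.

We obtain both, and the answer resembles a known two-dimensional one. Coalescing random walks on $\mathbb Z^2$ have density $\log t/(\pi t)$ [13], and their genealogy is Kingman's coalescent [12] in a logarithmic time scale [14]. From that subject we borrow two strategies: identifying the coalescent through its pair rates [14], and justifying a rate equation by correlation estimates [15]. Our walkers are never independent, however, and one random number can cause several collisions at once. Excluding this is the main new difficulty.

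Section II defines the model and states the three limit laws. Section III solves the two-walker problem. We then treat the length of the occupied set in Section IV, the tree formed by $k$ walkers in Section V, and the diameter in Section VI. Sections VII and VIII summarize and conclude. The appendix contains three elementary steering arguments.

## II. THE SETUP: RANDOM MAPS AND LIMIT LAWS

### A. The Metropolis rule with shared jumps

The box is $I=[-1,1]$. A jump $\eta$ acts on it by

$$f_\eta(x)=\begin{cases}x+\eta&\text{if }x+\eta\in I,\\ x&\text{otherwise.}\end{cases}\tag{1}$$

The jumps $\eta_1,\eta_2,\dots$ are independent with density $w$. Throughout, we assume:

**(H)** $w$ is even, $w\le W<\infty$, and $w\ge w_0>0$ on $[-b,b]$ for some $0<b\le1$.

This covers Gaussian jumps, and the uniform jumps on $[-a,a]$ of [1] for every $a>0$. The rejection probability $R(x)=1-\int_Iw(y-x)\,dy$ extends to an even Lipschitz function on $\mathbb R$. The acceptance probability at a wall is

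$$\kappa=1-R(\pm1)=\int_0^2w(\eta)\,d\eta\le\tfrac12 .\tag{2}$$

Let $F_n=f_{\eta_n}\circ\cdots\circ f_{\eta_1}$. The walker started at $x$ is at $F_n(x)$. The *occupied set* $S_n=F_n(I)$ is a finite union of intervals, and its length $|S_n|$ is nonincreasing.

### B. The three limit laws

**Theorem 1 (length).** Under (H),

$$\frac{n}{\log n}\,\frac{|S_n|}{2}\longrightarrow\frac2\kappa\quad\text{in probability.}\tag{3}$$

The limit equals $4$ whenever $w$ vanishes outside $[-2,2]$.

Kingman's coalescent on $\{1,\dots,k\}$ starts from the partition into singletons, and each pair of blocks merges at rate one. Let $t_{ij}$ be the time at which $i$ and $j$ join the same block. The last merger occurs at a time distributed as $H_k=\sum_{j=2}^k\mathcal E_j/\binom j2$, where the $\mathcal E_j$ are independent unit exponentials. Put $H=\lim_kH_k$.

**Theorem 2 (tree).** Assume (H) and fix $k\ge2$. Let the starting points $x_1,\dots,x_k$, which may depend on $n$, satisfy $n\min_{i\ne j}|x_i-x_j|\to\infty$. Then

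$$\left(\frac{-\log|F_n(x_i)-F_n(x_j)|}{\log n}\right)_{i<j}\longrightarrow\big(e^{-t_{ij}}\big)_{i<j}\quad\text{in law.}\tag{4}$$

**Theorem 3 (diameter).** Under (H),

$$\frac{-\log\operatorname{diam}S_n}{\log n}\longrightarrow e^{-H}\quad\text{in law.}\tag{5}$$

The mean of the limit is $\prod_{j\ge2}\big(1+2/[j(j-1)]\big)^{-1}=2\pi/\cosh(\pi\sqrt7/2)$.

### C. Conventions and a Wald identity

The constants $c,C>0$ depend on $w$ and on parameters held fixed, but never on time or on starting points. Limits are taken along arbitrary sequences of starting points satisfying the stated conditions, so they are uniform. We write $\mathcal F_m=\sigma(\eta_1,\dots,\eta_m)$, and "w.h.p." means with probability tending to one. The function

$$\psi(t)=t/\log(e+t)$$

is increasing and satisfies $\psi(2t)\le2\psi(t)$.

Suppose that a Markov kernel $P$ obeys the Doeblin condition $\bar P(z,\cdot):=\frac1J\sum_{j=1}^JP^j(z,\cdot)\ge c\varphi$ for all $z$, where $\varphi$ is a probability measure. Then $P$ has a unique invariant law $\mu$, and $\mu\ge c\varphi$. For bounded $g$ and any stopping time $N$ of finite mean,

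$$\mathbb E\sum_{j<N}g(Z_j)=\mu(g)\,\mathbb EN+O(\|g\|_\infty).\tag{6}$$

Indeed, $u=\sum_{i\ge0}\bar P^i(g-\mu(g))$ is bounded by $C\|g\|_\infty$. The function $\frac1J\sum_{j=1}^J\sum_{i<j}P^iu$ solves the Poisson equation for $P$, and optional stopping gives (6).

A single walker satisfies the Doeblin condition for one power of its kernel (Appendix, part 1). Its law therefore converges to the uniform law exponentially fast in total variation, uniformly in the starting point.

## III. RESOLUTION FOR TWO WALKERS

### A. Splits and holding times

Consider a pair $z=(x,y)$ with $x<y$ and gap $d=y-x$. Let $Z_m$ be the reordered pair at time $m$, and $D_m$ its gap. Almost surely $D_m>0$ for all $m$.

A step *splits* the pair if exactly one of the two moves is accepted. All other steps preserve the gap. A split occurs exactly when

$$x+\eta\in\mathcal J_d:=[-1-d,-1)\cup(1-d,1].$$

On the event of a split, the signed difference $s=f_\eta(y)-f_\eta(x)$ has density

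$$\pi(z;s)=w(d-s)\big[\mathbf 1\{1-d<y-s\le1\}+\mathbf 1\{-1\le x+s<-1+d\}\big].\tag{7}$$

Its value at $s=0$ is the symmetric *collision kernel*

$$q(x,y)=w(y-x)\big[\mathbf 1\{2y-x\notin I\}+\mathbf 1\{2x-y\notin I\}\big].\tag{8}$$

We shall often use two one-step bounds.

* **(B1)** All points of a set of diameter $r$ take the same decision, except with probability at most $2Wr$.
* **(B2)** A given pair is split and left with a gap at most $r$ with probability at most $4Wr$.

**Lemma 1.** The time $\tau$ of the first split satisfies

$$\mathbb E_z\tau\le C/d,\qquad \mathbb E_z\tau=\frac{1+O(d)}{\kappa d},\qquad \mathbb P_z(\tau>t)\le Ce^{-cdt}.\tag{9}$$

*Proof.* Let $X_m$ be the walker started at $x$, and put $r(x')=\int_{\mathcal J_d}w(u-x')\,du\le2Wd$. The uniform average of $r$ over $I$ is $\bar r=\frac12\int_{\mathcal J_d}(1-R)$. It is at least $cd$, and it equals $\kappa d+O(d^2)$. By (6),

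$$\mathbb P_z(\tau\le t)=\mathbb E\sum_{m<\tau\wedge t}r(X_m)=\bar r\,\mathbb E(\tau\wedge t)+O(d).$$

Letting $t\to\infty$ gives the first two claims. The third follows from the first by Markov's inequality and the Markov property. ∎

Thus a gap $d$ is a trap with lifetime of order $1/d$. This is the marginal case of Bouchaud's trap model [10], and of renewal theory with infinite mean [11].

### B. The chain of splits

Let $0=T_0<T_1<\cdots$ be the split times, and put $\tau_j=T_{j+1}-T_j$ and $Z^*_j=Z_{T_j}$. The signed difference left by the first split has density

$$\pi^*(z;s)=\mathbb E_z\sum_{m<\tau}\pi(Z_m;s).$$

**Lemma 2.** We have $\pi^*\le C$, and the chain $Z^*$ satisfies the Doeblin condition. Under its invariant law $\mu$, the gap has a bounded density $h$, with $h(0+)=2\bar q$, where $\bar q=\mu(\pi^*(\cdot\,;0))>0$.

*Proof.* Write $\pi^*(z;s)=w(d-s)\,\omega(z;s)$. At fixed $d$ and $s$, the bracket in (7) is a sum of indicators of two intervals of length $d$ in the variable $x$. Equations (6) and (9) give $\omega\le d\,\mathbb E_z\tau+C\le C$.

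The Doeblin condition is proved in part 2 of the Appendix, with $\varphi$ uniform on the pairs lying within a small distance $\gamma$ of the right wall. Since $q\ge w_0$ on a part of this set of positive area, $\bar q\ge\mu(q)>0$.

Piecewise translations preserve absolute continuity. By (6), time averages of the laws of $Z^*_j$ converge to $\mu$ in total variation. Starting from an absolutely continuous law, we see that $\mu$ is absolutely continuous.

By invariance, $h(s)=\mu(\pi^*(\cdot\,;s))+\mu(\pi^*(\cdot\,;-s))\le C$. Hence $\mu(|w(d-s)-w(d)|)\le C\|w(\cdot-s)-w\|_1\to0$ as $s\to0$. Under $\mu$, almost surely no $Z_m$ lies on a discontinuity line of the bracket in (7) at $s=0$. Dominated convergence gives $\omega(z;s)\to\omega(z;0)$ for $\mu$-almost every $z$. Therefore $h(s)\to2\bar q$. ∎

### C. Counting the splits

**Lemma 3.** For all $z$, $s$ and $t\ge1$,

$$\sum_{m<t}\mathbb E_z\,\pi(Z_m;s)\le C\psi(t).\tag{10}$$

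If $td\to\infty$, then

$$G_t(z):=\sum_{m<t}\mathbb E_z\,q(Z_m)\sim\frac\kappa2\,\psi(t).\tag{11}$$

If moreover $\beta\le2$ and $\beta/\alpha\to\infty$, then

$$\frac1t\sum_{m<t}\mathbb P_z(\alpha<D_m\le\beta)=(1+o(1))\frac{\log(\beta/\alpha)}{\log t}+O\Big(\frac1{\alpha t}\Big).\tag{12}$$

Finally, for small $\delta$, the mean time needed to reach a gap at most $\delta$ is at most $C\delta^{-1}\log(1/\delta)$.

*Proof.* Lemmas 1 and 2 give, as $t\to\infty$ and $\beta/\alpha\to\infty$,

$$\int\mathbb E_z(\tau\wedge t)\,d\mu\sim\frac{2\bar q}\kappa\log t,\qquad\int_{\alpha<d\le\beta}\mathbb E_z\tau\,d\mu\sim\frac{2\bar q}\kappa\log\frac\beta\alpha.\tag{13}$$

For the first relation, gaps below $K/t$ contribute $O(K)$, while above $K/t$ the truncation causes a relative error $O(e^{-cK})$.

Let $N_t=\min\{j:T_j\ge t\}$ and fix $\theta>0$. By (6) and (13), the sum $\Sigma=\sum_{j<N_t}(\tau_j\wedge\theta t)$ has mean

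$$\mathbb E\Sigma=(1+o(1))\frac{2\bar q}{\kappa}\log t\;\mathbb EN_t+O(\theta t).$$

We always have $\Sigma\le(1+\theta)t$, so $\mathbb EN_t\le C\psi(t)$. Also $\Sigma\ge t$ unless $\tau_j>\theta t$ for some $j<N_t$. By (9) and $\pi^*\le C$, that event has probability at most $Ce^{-cd\theta t}+C\,\mathbb EN_t/(\theta t)$, which tends to zero if $td\to\infty$. Letting $\theta\to0$ yields

$$\mathbb EN_t\sim\frac{\kappa}{2\bar q}\,\psi(t)\qquad(td\to\infty).\tag{14}$$

The left side of (10) equals $\mathbb E\sum_{j<N_t}\pi^*(Z_j^*;s)+O(1)$. The error comes from the rest of the holding period in progress at time $t$, and is bounded because $\pi^*\le C$. This proves (10). At $s=0$, Eq. (6) gives $G_t=\bar q\,\mathbb EN_t+O(1)$, and (11) follows from (14).

The same argument with $g=\mathbf 1\{\alpha<d\le\beta\}\mathbb E_z\tau\le C/\alpha$ gives (12).

For the last claim, let $N$ be the first $j$ for which $Z_j^*$ has gap at most $\delta$. Apply (6) to $g=\mathbf 1\{d\le\delta\}$ and to truncations of $N$. Since $\mu(g)\ge c\delta$, we get $\mathbb EN\le C/\delta$. Then apply (6) to $g=\mathbf 1\{d>\delta\}\mathbb E_z\tau$. ∎

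The unknown constant $\bar q$ has cancelled from (11) and (12). This is the source of universality.

### D. The last split

Put $p_n(\alpha,\beta)=\int_\alpha^\beta\psi(n\wedge s^{-1})\,ds$, which increases with $n$. For $\beta<1$,

$$p_n(\alpha,\beta)\le\log\frac{\log(1/\alpha)}{\log(1/\beta)},\qquad p_n(0,\beta)\le\frac{1+\log(n\beta)}{\log(1/\beta)}\quad\text{if }n\beta\ge1.\tag{15}$$

For a pair $e$, let $\sigma_e$ be the time of its last split up to time $n$, with $\sigma_e=0$ if there is none.

**Lemma 4.** Let $p=p_n(\alpha,\beta)$, and let $B_e=\{\sigma_e\ge1,\ \alpha\le D^e_n\le\beta\}$. For any pairs $e,e'$, which may share a walker,

$$\mathbb P(B_e)\le Cp,\qquad\mathbb P(B_e\cap B_{e'}\cap\{\sigma_e\ne\sigma_{e'}\})\le Cp^{3/2}.\tag{16}$$

For any three walkers,

$$\mathbb P(B_{12}\cap B_{13}\cap B_{23})\le Cp^{3/2}.\tag{17}$$

*Proof.* Let $\pi_m(s)$ be the density of $D^e_m$ on the event that step $m$ splits $e$. Cut time into blocks of length $\lceil n\wedge s^{-1}\rceil$, counted backwards from $n$, and apply (10) to each block. For every fixed $c'>0$ this gives

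$$\sum_{m\le n}\int_\alpha^\beta\pi_m(s)\,e^{-c's(n-m)}\,ds\le Cp .$$

Together with (9), this proves the first bound.

For the second, suppose that $\sigma_e=m<\sigma_{e'}$, and condition on $\mathcal F_m$. The pair $e$ must not split again, which has probability at most $Ce^{-cs(n-m)}$. The pair $e'$ must split again and end in $[\alpha,\beta]$, which has probability at most $Cp$ by the first bound. The probability of both is at most the geometric mean $Cp^{1/2}e^{-cs(n-m)/2}$. Now use the last display.

A step splits either none or two of the three pairs formed by three walkers. Their last split times therefore cannot all be equal and positive, which gives (17). ∎

We also note that $\mathbb P(\sigma_e=0,\ D_n^e\ge\alpha)\le Ce^{-c\alpha n}$, by (9).

**Lemma 5.** Let $A_m\ge0$ be a fixed function of the positions of finitely many walkers at time $m$. Suppose that $\mathbb E\sum_{m<t}A_m\le C\psi(t)$ for all $t\ge1$ and all distinct starting points. Then the gap $D$ of any pair satisfies

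$$\mathbb E\sum_{m<t}A_m\mathbf 1\{\alpha\le D_m\le\beta\}\le C\psi(t)\,p_t(\alpha,\beta)+C\psi(t\wedge D_0^{-1})\,\mathbf 1\{\alpha\le D_0\le\beta\}.\tag{18}$$

*Proof.* Cut a holding period with gap $s$ into blocks of length $\lceil t\wedge s^{-1}\rceil$. If $s^{-1}>t$, only the first block matters. Otherwise the period reaches its $i$th block with probability at most $Ce^{-ci}$. In both cases it contributes at most $C\psi(t\wedge s^{-1})$ on average. By (10), the mean number of periods after the first that begin before time $t$ with gap in $ds$ is at most $C\psi(t)\,ds$. ∎

### E. The gap at a fixed time

**Lemma 6.** If $nD_0\to\infty$, then for $0<u<1$,

$$\mathbb P(D_n>n^{-u})\longrightarrow u.\tag{19}$$

*Proof.* Fix $\varepsilon>0$ with $u<1-3\varepsilon$, and put $t=\lfloor n^{1-2\varepsilon}\rfloor$. By Lemma 3, w.h.p. the pair reaches a gap $d'\le n^{-1+\varepsilon}$ at a stopping time $T\le n/2$.

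By (B1), w.h.p. it is not split in the next $2t$ steps, and during that time its left walker equilibrates. Given $\mathcal F_T$, the laws of $Z_{T+t+i}$ for $0\le i\le t$ are thus all within $o(1)$, in total variation, of the law of $(X,X+d')$ with $X$ uniform. Running $n-T-t$ more steps shows that the laws of $Z_n$ and $Z_{n+i}$ are within $o(1)$ of each other. Hence

$$\mathbb P(D_n>n^{-u})=\mathbb E\Big[\frac1t\sum_{i<t}\mathbb P_{Z_n}(D_i>n^{-u})\Big]+o(1).$$

On the event $D_n>n^{-1+3\varepsilon}$, the bracket tends to $u/(1-2\varepsilon)$ by (12). By (9), (15) and (16), the complementary event has probability $O(\varepsilon)+o(1)$. Let $\varepsilon\to0$. ∎

### F. Parallelograms

One jump can make two pairs collide only if the four walkers form a parallelogram, that is, if

$$\ell=x_1-x_2-x_3+x_4$$

vanishes for a suitable labelling. Let $\chi\in\{0,1\}^4$ record which of the four moves are accepted. A step changes $\ell$ by $\eta\,\ell(\chi)$.

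Call a configuration of four walkers *$\delta$-open* if its leftmost or its rightmost walker is at distance at least $\delta$ from the other three.

**Lemma 7.** Let $\delta\le b/6$. From any start, the mean number of times spent in $\delta$-open configurations before $\ell$ first changes is at most $C/\delta$.

The proof is in part 3 of the Appendix.

## IV. THE LENGTH OF THE OCCUPIED SET

### A. The mean loss of length

Let $S\subset I$ be a Borel set, and let $\rho_m(y)$ be the number of points of $S$ that $F_m$ sends to $y$. This is the density of the image of Lebesgue measure on $S$. The length lost in $m$ steps is

$$V_m=|S|-|F_m(S)|=\int(\rho_m-1)_+ .$$

One step sends a density $g$ on $I$ to $g^++g^-$, where

$$g^+(y)=g(y-\eta),\qquad g^-(y)=g(y)\mathbf 1\{y+\eta\notin I\}\qquad(y\in I).$$

Averaging over $\eta$ and using (8),

$$\mathbb E\int(g_1^+g_2^-+g_2^+g_1^-)=\iint g_1(x)g_2(y)q(x,y)\,dx\,dy .$$

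By Vandermonde's identity, $\binom{\rho_m}2$ is transported as a density, with a source $\Gamma_{m+1}=\rho_m^+\rho_m^-$ added at step $m+1$. Likewise $\binom{\rho_m}3$ is transported with the source $\binom{\rho_m^+}2\rho_m^-+\rho_m^+\binom{\rho_m^-}2$. Write $M_k=\mathbb E\int\binom{\rho_m}k$. Then

$$M_2=\frac12\iint_{S^2}G_m,\qquad M_3=\sum_{1\le j<m}\mathbb E\iint\Gamma_j(x)\rho_j(y)G_{m-j}(x,y)\le C\psi(m)|S|\,M_2 .\tag{20}$$

For integers $\rho\ge0$ we have $\binom\rho2-\binom\rho3\le(\rho-1)_+\le\binom\rho2$. Hence $M_2-M_3\le\mathbb EV_m\le M_2$.

Fix $K$ and $\theta\in(0,1]$. Let $m\sim\theta n$ with $m\le n$, and suppose that $Y:=\psi(n)|S|\le K$. The pairs of $S^2$ with gap at most $\sqrt{\log n}/n$ have measure at most $2|S|\sqrt{\log n}/n=o(\psi(n)^{-2})$. All other pairs obey (11). Therefore, uniformly in $S$,

$$\psi(n)\,\mathbb EV_m=\frac\kappa4\,\theta Y^2+O(\theta^2Y^3)+o(1).\tag{21}$$

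This already gives the order of magnitude:

$$\mathbb E|S_n|\le C/\psi(n),\qquad\mathbb E\big[|S_n|^{-1}\big]\le C\psi(n).\tag{22}$$

For the second bound, take $S=I$. The Cauchy–Schwarz inequality gives $4\le|S_n|\int\rho_n^2$, and $\mathbb E\int\rho_n^2=2+2M_2\le C\psi(n)$.

For the first bound, (21) provides $Y_*,c_1>0$ such that, for large $n$, every set of length $Y_*/\psi(n)$ loses on average a fraction at least $c_1$ of its length in $n$ steps. Cutting an arbitrary set into such pieces and one remainder gives

$$\mathbb E|F_n(S)|\le(1-c_1)|S|+Y_*/\psi(n).$$

Choose $J$ with $(1-c_1)^J\le1/4$, and put $a_n=\psi(n)\,\mathbb E|S_{Jn}|$. Iterating $J$ times gives $a_{2n}\le a_n/2+2JY_*$. So $a_n$ is bounded along a dyadic sequence, and the monotonicity of $|S_n|$ completes the proof of (22).

### B. Fluctuations of the loss

Under the hypotheses of (21), we claim that

$$\psi(n)^2\,\mathbb EV_m^2\le C\theta^2K^4+o(1).\tag{23}$$

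Write $V_m=\sum_{j<m}|Q_j|$. With $\eta=\eta_{j+1}$, the overlap created at step $j+1$ is

$$Q_j=\{y\in F_j(S):\ y-\eta\in F_j(S),\ y+\eta\notin I\}.$$

Given the past, the mean future loss is at most $C\psi(m)|S|^2$, by (10) and (20). The cross terms in $V_m^2$ thus contribute at most $C\psi(m)^2|S|^4$. It remains to show that

$$\sum_{j<n}\mathbb E|Q_j|^2=o(\psi(n)^{-2}).\tag{24}$$

Put $\delta=(\log n)^3/n$, and divide the pairs $(y,y')\in Q_j^2$ according to their distance.

**Pairs with $|y-y'|\le\delta$.** Averaging over $\eta_{j+1}$ and using $\mathbf 1_{F_j(S)}\le\rho_j$, their total contribution is at most

$$\int_{S^3}\mathbb E\sum_{j<n}q(F_jx,F_jy)\,\mathbf 1\{|F_jy-F_jy'|\le\delta\}\,dx\,dy\,dy'.$$

We have $p_n(0,\delta)\to0$ by (15). By (18), the integrand is always $O(\psi(n))$, and it is $o(\psi(n))$ when $|y-y'|>\sqrt{\log n}/n$. The integral is therefore

$$o(\psi(n)|S|^3)+O\big(\psi(n)|S|^2\sqrt{\log n}/n\big)=o(\psi(n)^{-2}).$$

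**Pairs with $|y-y'|>\delta$.** The configuration $(y-\eta,y,y'-\eta,y')$ has $\ell=0$. The jump $\eta$ is rejected from $y$ and $y'$, and accepted from the other two points. So $y$ and $y'$ are the two points nearest to one of the walls, and the configuration is $\delta$-open.

Let $\nu_j$ be the measure on the hyperplane $\{\ell=0\}$ with density $\mathbb E\prod_{i=1}^4\rho_j(x_i)$ with respect to $dx_1dx_2dx_3$. The contribution of these pairs at step $j+1$ is at most $W\nu_j(\delta\text{-open})$.

Expand $\prod_i(\rho_j^++\rho_j^-)(x_i)$ over the patterns $\chi$. The terms with $\ell(\chi)=0$ add up to $\nu_jP_0$, where $P_0$ is the four-walker kernel killed when $\ell$ changes. A term with $\ell(\chi)\ne0$ has mass at most

$$\mathbb E\int\rho_j(x_1)\rho_j(x_2)\rho_j(x_3)\,\rho_j\big(x_2+x_3-x_1-\ell(\chi)\eta\big)\,dx_1dx_2dx_3\le W|S|^4,$$

as one sees by averaging over $\eta$ first. Thus $\nu_{j+1}$ is $\nu_jP_0$ plus a measure of mass at most $16W|S|^4$. The mass of $\nu_0$ is at most $|S|^3$. Lemma 7 now gives

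$$\sum_{j<n}\nu_j(\delta\text{-open})\le\frac C\delta\big(|S|^3+n|S|^4\big)=O\Big(\frac{1}{\psi(n)^2\log n}\Big).$$

This proves (24), and hence (23).

### C. The rate equation: proof of Theorem 1

Fix $t_0\in(0,1)$ and an integer $J$. Put $\theta=(1-t_0)/J$ and

$$Y_i=\psi(n)\,|S_{\lfloor(t_0+i\theta)n\rfloor}|,\qquad 0\le i\le J.$$

On the event $Y_0\le K$, all the $Y_i$ are at most $K$. By (21) and (23),

$$Y_{i+1}=Y_i-\frac\kappa4\theta Y_i^2+\xi_i,$$

where both $|\mathbb E[\xi_i\mid\text{past}]|$ and $\mathbb E[\xi_i^2\mid\text{past}]$ are at most $C_K\theta^2+o(1)$.

By Doob's inequality, the largest partial sum of the $\xi_i$ in absolute value has mean at most $C_K\sqrt\theta+o(1)$. The discrete Gronwall inequality then compares $Y_J$ with the solution of $\dot Y=-\kappa Y^2/4$.

By (22), $Y_0$ is tight. Letting $n$, then $J$, then $K$ tend to infinity, we obtain

$$\psi(n)|S_n|-\Big[\frac1{Y_0}+\frac\kappa4(1-t_0)\Big]^{-1}\longrightarrow0\quad\text{in probability.}$$

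Again by (22), $\mathbb E[1/Y_0]\le Ct_0+o(1)$. Letting $t_0\to0$ gives $\psi(n)|S_n|\to4/\kappa$, which is (3). ∎

## V. THE TREE OF $k$ WALKERS

In this section the starting points are distinct but otherwise arbitrary. Let $U^n_{ij}$ be $-\log D^{ij}_n/\log n$, truncated to $[0,1]$, and let $U$ be any subsequential limit in law.

The triangle inequality gives $U_{il}\ge U_{ij}\wedge U_{jl}$. So the relation $U_{ij}\ge e^{-t}$ defines a partition $\Pi(t)$, which is right-continuous and becomes coarser as $t\ge0$ increases. We show that $\Pi$ is Kingman's coalescent started from the possibly random partition $\Pi(0)$.

By (15) and (16), $\mathbb P(u<U_{ij}<v)\le C\log(v/u)$ for $0<u<v<1$. In particular, $U_{ij}$ has no atom in $(0,1)$.

### A. Each pair merges at rate one

Let $U\vee u$ denote the array with entries $\max(U_{ij},u)$. For $0<v<u<1$, we claim that

$$\mathbb P(U_{ij}<v\mid U\vee u)=\frac vu\,\mathbf 1\{U_{ij}<u\}.\tag{25}$$

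Choose $v<u''<u'<u$ and put $m=\lfloor n^{u'}\rfloor$. By (B1) and (B2), w.h.p. no gap of size at most $n^{-u}$ is destroyed or created during the last $m$ steps. Thus $U^n\vee u$ agrees w.h.p. with the same array computed from the gaps at time $n-m$.

Condition on $\mathcal F_{n-m}$. If $D^{ij}_{n-m}\le n^{-u}$, the probability of $U^n_{ij}<v$ tends to zero. If $D^{ij}_{n-m}\ge n^{-u''}$, it tends to $v/u'$ by Lemma 6. The remaining case has probability at most $C\log(u/u'')+o(1)$, by (15) and (16).

Multiply by a bounded continuous function of $U^n\vee u$, take expectations, and pass to the limit. Letting $u',u''\uparrow u$ proves (25).

### B. Mergers occur one at a time

Suppose that, at a time in $(0,\infty)$, the partition changes other than by the merger of exactly two blocks. Then, for some labels and some $\varepsilon>0$, one of the following occurs:

1. $U_{12}=U_{13}=U_{23}\in(\varepsilon,1-\varepsilon)$;
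2. $U_{12}=U_{34}\in(\varepsilon,1-\varepsilon)$ and $U_{13}<U_{12}-\varepsilon$.

Cover $[\varepsilon,1-\varepsilon]$ by $O(1/\zeta)$ open intervals of small length $\zeta$. A pair whose exponent lies in one of them has, w.h.p., been split at least once. By (15) and (17), the probability that three exponents as in case 1 lie in a given interval is at most $C\zeta^{3/2}$ in the limit. Summing and letting $\zeta\to0$ shows that case 1 has probability zero.

By (16), the same argument disposes of case 2 when $\sigma_{12}\ne\sigma_{34}$. It remains to treat equal last split times.

Put $\lambda=(\log n)^2$. By (B1), (B2), (9) and a union bound, the following hold w.h.p. for all pairs and all powers of two $t\le n/2$:

* no gap of size at most $1/(\lambda t)$ is created or destroyed during the last $2t$ steps;
* no gap of size at least $\lambda/t$ survives the last $t$ steps.

On this event, $\log(1+n-\sigma_e)/\log n=U^n_e+o(1)$ for every pair $e$. So it suffices to show that the event

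$$\sigma_{12}=\sigma_{34}<\sigma_{13},\qquad n^{\varepsilon/2}\le n-\sigma_{12}\le n^{1-\varepsilon/2}$$

has probability tending to zero.

Write $m=\sigma_{12}$. After step $m$, walkers 1 and 2 take identical decisions, and so do 3 and 4. All four cross pairs are therefore split after $m$, and we may relabel so that step $m$ accepts 1 and 3 and rejects 2 and 4. This step does not change $\ell$.

Let $t$ be the power of two with $t\le n-m<2t$. The two properties above give

$$D^{12}_m,\ D_m^{34}<\lambda/t,\qquad|\ell_{m-1}|<2\lambda/t,\qquad D^{13}_{m-1}>1/(\lambda t).$$

There are $O(\log n)$ values of $t$. We show that each contributes $o(1/\log n)$.

**Case $D^{13}_{m-1}\le\lambda^3/t$.** Put $\alpha=1/(\lambda t)$, $\beta=\lambda^3/t$ and

$$A_j=t\int\pi(Z^{12}_j;s)\,e^{-c|s|t}\,ds .$$

By (10), $A_j$ satisfies the hypothesis of Lemma 5. The pair $(1,2)$ is split at step $m$ and then survives at least $t$ steps. The probability of this case is therefore at most

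$$\frac Ct\,\mathbb E\sum_{n-2t\le j<n-t}A_j\mathbf 1\{\alpha\le D_j^{13}\le\beta\}\le\frac{C\psi(t)}t\Big[p_t(\alpha,\beta)+\mathbb P(\alpha\le D^{13}_{n-2t}\le\beta)\Big].$$

By (15) and (16), this is $O(\log\log n/(\log n)^2)$.

**Case $D^{13}_{m-1}>\lambda^3/t$.** Then $D^{24}_{m-1}\ge\delta:=\lambda^3/(2t)$. The rejected walkers 2 and 4 are the two nearest to one of the walls, so the configuration at time $m-1$ is $\delta$-open.

A given step changes $\ell$ to a value of modulus less than $2\lambda/t$ with probability at most $C\lambda/t$. The window $[n-2t,n-t)$ thus contains on average at most $C\lambda$ periods during which $\ell$ is constant and that small. By Lemma 7, each period contains on average at most $C/\delta$ open times. At each such time, the next step creates a gap $D^{12}<\lambda/t$ with probability at most $C\lambda/t$, by (B2). The product of the three factors is $C/\lambda=o(1/\log n)$.

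Case 2 therefore also has probability zero.

### C. Identification: proof of Theorem 2

Put $t_{ij}=-\log U_{ij}$. By (25), the process

$$\mathbf 1\{t_{ij}\le t\}-\int_{s_0}^t\mathbf 1\{t_{ij}>s\}\,ds,\qquad t\ge s_0>0,$$

is a martingale in the filtration of $\Pi$.

Fix a partition $\mathcal P$ in which $i$ and $j$ lie in different blocks, and integrate $\mathbf 1\{\Pi(s-)=\mathcal P\}$ against this martingale. By Section V B, the jump part counts exactly the transitions from $\mathcal P$ that merge these two blocks and nothing else. Each such transition thus has intensity one, and there are no others.

This is the martingale problem of Kingman's coalescent, which has a unique solution on a finite state space. Right-continuity extends the conclusion to $s_0=0$.

Under the hypothesis of Theorem 2, Lemma 6 shows that each $U_{ij}$ is uniform on $(0,1)$. Hence $\Pi(0)$ consists of singletons, and the truncation has no effect in the limit. ∎

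For arbitrary distinct starting points, $\Pi(0)$ has at most $k$ blocks. We therefore also obtain

$$\liminf_n\mathbb P\Big(\min_{i<j}U^n_{ij}>u\Big)\ge\mathbb P(e^{-H}>u),\qquad0<u<1.\tag{26}$$

## VI. THE DIAMETER OF THE OCCUPIED SET

Theorem 2 describes a finite sample of walkers. It does not exclude small stray pieces of $S_n$, so a covering estimate is needed.

### A. Reduction to a bounded number of clusters

**Lemma 8.** Let $0<\varepsilon<1/4$ and $K\ge8$. The probability that $S_n$ cannot be covered by $K$ intervals of length $n^{-1+\varepsilon}$ is at most $C/(\varepsilon K)+o(1)$, with $C$ depending only on $w$.

*Proof.* A step cuts the box at one point, $1-\eta$ or $-1-\eta$. It adds at most one component to $S_m$, and only if the cut lies in $S_m$. This has probability at most $2W|S_m|$. By (22), $S_m$ has on average at most $C(\log m)^2$ components.

Put $n_*=\lfloor n/2\rfloor$. Using (22) once more, w.h.p. we can choose $K_0\le(\log n)^3$ distinct *markers* in $S_{n_*}$ such that every point of $S_{n_*}$ is within $1/n$ of a marker.

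We now run $J$ stages, indexed by $0\le j<J$, with

$$L=\sqrt{\log n},\quad J=\lfloor\varepsilon L/4\rfloor,\quad r_j=e^{2jL}/n,\quad n_j=\lceil e^{-L}/r_j\rceil,\quad\beta_j=r_{j+1}/2 .$$

With probability $1/2$, stage $j$ has duration zero. Otherwise its duration is uniform on $\{0,\dots,n_j-1\}$. The durations are independent of each other and of the jumps, and their sum $\Sigma$ is at most $n/2$ for large $n$.

The set $S_n$ is contained in the image of $I$ under the last $n_*+\Sigma$ maps, and this image has the law of $S_{n_*+\Sigma}$. It therefore suffices to cover $S_{n_*+\Sigma}$.

The markers move as walkers. At the end of stage $j$, join two markers by an edge if their gap is at most $\beta_j$. Take a maximum matching and discard one marker from each matched pair. Let $K_{j+1}\ge K_j/2$ be the number left.

By (B1), the points within $r_j$ of a marker follow it rigidly throughout stage $j$. The total probability of failure, over all markers and stages, is $O(J(\log n)^3e^{-L})=o(1)$. Since $r_j+\beta_j\le r_{j+1}$, induction shows that w.h.p. the final set is covered by $K_J$ intervals of length $2r_J\le n^{-1+\varepsilon}$.

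Let $k_0=\lfloor L^{1/4}\rfloor$. We claim that, when $K_j\ge4$,

$$\mathbb E[K_j-K_{j+1}\mid\text{past}]\ge\frac cL\,K_j\min(K_j,k_0).\tag{27}$$

By dividing the markers into groups, it is enough to find a matching of mean size at least $ck^2/L$ in any group of $k$ markers with $4\le k\le k_0$.

Take a maximal matching in the group at the start of the stage, with the same threshold $\beta_j$. If it has at least $k/4$ edges, the option of zero duration proves the claim. Otherwise, more than $k/2$ markers have all mutual gaps above $\beta_j$. Consider these markers under the option of uniform duration.

* Each pair ends as an edge with probability at least $c/L$. This is (12) with $t=n_j$, $\alpha=e^{L/2}/n_j$ and $\beta=\beta_j$.
* Two given edges with a common vertex force three gaps to be at most $2\beta_j$. By (9), the probability that one of these three pairs has never been split is at most $Ce^{-L}$. Since $p_{n_j}(0,2\beta_j)\le C/L$, Eq. (17) bounds the probability of the two edges by $CL^{-3/2}$.

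The isolated edges among these markers form a matching. Its mean size is at least $ck^2/L-Ck^3L^{-3/2}\ge c'k^2/L$, which proves (27).

Finally, put

$$\Phi(k)=\sum_{K/2<i\le k}\frac1{i\min(i,k_0)} .$$

As long as $K_j>K$, Eq. (27) shows that $\Phi(K_j)$ decreases by at least $c/L$ per stage on average. Therefore

$$\frac{cJ}L\,\mathbb P(K_J>K)\le\Phi\big((\log n)^3\big)+o(1)\le\frac CK+\frac{C\log\log n}{k_0}+o(1).$$

Since $J/L\to\varepsilon/4$, the lemma follows. ∎

### B. Proof of Theorem 3

Fix $0<u<1$. The diameter is at least the spread of $k$ walkers with fixed distinct starting points. Theorem 2, followed by $k\to\infty$, gives

$$\limsup_n\mathbb P(\operatorname{diam}S_n\le n^{-u})\le\mathbb P(e^{-H}\ge u).$$

For the converse, take $\varepsilon$ small and $m=\lfloor n^{1-2\varepsilon}\rfloor$. Apply Lemma 8 at time $n-m$, and choose one walker in each covering interval that meets $S_{n-m}$. By (B1), w.h.p. all other walkers follow these rigidly during the last $m$ steps. The bound (26), applied to those $m$ steps, gives

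$$\liminf_n\mathbb P(\operatorname{diam}S_n\le n^{-u})\ge\mathbb P\big((1-2\varepsilon)e^{-H}>u\big)-\frac C{\varepsilon K}.$$

Let $K\to\infty$ and then $\varepsilon\to0$. The law of $H$ is continuous, so (5) follows. The value of the mean comes from the product formula

$$\prod_{j\ge1}\Big(1+\frac x{j(j+1)}\Big)=\frac{\cos\big(\frac\pi2\sqrt{1-4x}\big)}{\pi x}$$

at $x=2$. ∎

## VII. SUMMARY OF THE EXACT LIMIT LAWS

All the following statements hold under (H).

**Two walkers.** For fixed distinct starting points, the gap is $n^{-U}$, with $U$ asymptotically uniform on $(0,1)$. It tends to zero in probability but not almost surely. Indeed, there are infinitely many splits, and each leaves a gap above a fixed constant with conditional probability at least $1/2$, because $\pi^*\le C$.

**Finitely many walkers.** Their clusters at resolution $n^{-u}$ are asymptotically the blocks of Kingman's coalescent at time $\log(1/u)$.

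**The whole box.** The exponent of the diameter converges in law to $e^{-H}$. The occupied fraction is asymptotic in probability to $(2/\kappa)\log n/n$. For the uniform jumps of [1], the constant $2/\kappa$ equals $4$ for every $a\le2$, and $2a$ for $a\ge2$.

## VIII. CONCLUSION

The Metropolis walk in a box forgets its starting point at two very different speeds. On average over the random numbers, it does so exponentially fast, at a rate that depends strongly on the jump length [1]. For given random numbers, it does so algebraically, and the leading laws depend on the jump density only through the rejection probability at the walls. The value $1/2$ that limits the relaxation rate in [1] also fixes the constant $4$ in Theorem 1.

The nested sets $f_{\eta_1}\circ\cdots\circ f_{\eta_n}(I)$ have, for each $n$, the same law as $S_n$. Theorem 3 therefore also gives the precision that coupling from the past [3] reaches in $n$ steps with the unmodified Metropolis rule.

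We have not estimated the speed of convergence to these limits, which we expect to be only logarithmic. It also remains open whether similar laws hold in a smooth confining potential, when the walkers share their acceptance variables as well as their jumps.

## APPENDIX: STEERING THE WALKERS TO A WALL

Put $b_0=b/6$ and $N_0=\lceil2/b_0\rceil$. Call a jump in $[b_0,2b_0]$ a *push*. It has probability at least $w_0b_0$, and it is accepted by every walker at distance at least $2b_0$ from the right wall. After $N_0$ pushes, every walker is within $2b_0$ of that wall.

**1. The Doeblin condition for one walker.** After $N_0$ pushes, one more jump gives a density at least $w_0$ on $(1-b_0,1)$.

**2. The Doeblin condition for the chain of splits.** Only the bound $\pi^*\le C$ from Lemma 2 is used here. Choose $\gamma\in(0,b_0)$ so small that the first split leaves a gap at least $\gamma$ with probability at least $1/2$, and that

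$$4WN_0\gamma\le\tfrac12(w_0b_0)^{N_0}.$$

By (B2), with probability at least $c$, the first split is followed by $N_0$ pushes during which the gap stays at least $\gamma$. The distances $u<v$ of the two walkers to the right wall then satisfy $v\le2b_0$ and $v-u\ge\gamma$. Make three further jumps.

* A jump in $[-4b_0,-3b_0]$ is accepted by both walkers. The new distances, still written $u<v$, lie in $[3b_0,b]$.
* A jump $v-v'$ with $v'\in(0,\gamma)$ exceeds $u$. It moves only the farther walker, to distance $v'$.
* A jump $u-u'$ with $u'\in(0,\gamma)$ exceeds $v'$. It moves only the other walker, to distance $u'$.

The last two jumps are splits, and they give $(u',v')$ a density at least $w_0^2$ on $(0,\gamma)^2$. At most $N_0+3$ splits have occurred in all. This is the Doeblin condition with $J=N_0+3$.

**3. Proof of Lemma 7.** By symmetry, suppose that the rightmost walker is at distance at least $\delta$ from the other three. Apply pushes until its distance $u$ to the right wall is less than $2b_0$. This takes at most $N_0$ pushes, and all four walkers accept each of them.

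A jump in $(u,u+\delta)$ is then rejected by the rightmost walker alone, so it changes $\ell$. It has probability at least $w_0\delta$. From any $\delta$-open configuration, $\ell$ therefore changes within $N_0+1$ steps with probability at least $c\delta$. By the Markov property, the mean number of open times before the first change is at most $(N_0+1)/(c\delta)$. ∎
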